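# Near-optimal structured ℓ₁ uncertainty models from an impulse response set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite set of SISO plants is to be covered by an uncertainty model $\theta_1G_1+\dots+\theta_kG_k+\Delta$ with $\|\Delta\|_1\le\gamma$. The systems $G_i$ are chosen in a linear class of finite impulse responses, and $\theta$ ranges over prescribed semialgebraic sets. This nonconvex problem includes affine, polynomial, piecewise affine and multi-model structures. For rational data, a deterministic algorithm is given which approximates the optimal $\gamma$ within a factor $1+\varepsilon$. When $k$ and the number and degree of the polynomials describing each set are fixed, the running time is polynomial in the data, with an exponent independent of $\varepsilon$. For affine and multi-model structures over the FIR class, the number of arithmetic operations is linear in the size of the data for fixed $k$ and $\varepsilon$. Polynomial dependence on $1/\varepsilon$ is impossible unless P = NP, and the exponent $O(k^2)$ of the general algorithm is optimal under the Exponential Time Hypothesis.

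*Key words:* Structured uncertainty, ℓ₁ uncertainty, conditional Chebyshev center, Kolmogorov width, approximation scheme.

## 1 Introduction

Robust design in the ℓ₁ setting starts from a nominal description of the plant and a bound on the peak-to-peak gain of what that description leaves out [9]. Casini, Garulli and Vicino [7] showed how to obtain both from finitely many impulse responses, collected under different operating conditions. With a single nominal system, the best model is a conditional Chebyshev center, which they compute by a sequence of linear programs. They close by asking for constructions that handle other uncertainty structures.

The question matters because a single ball treats all the variation among the plants as unstructured. Much of that variation is usually due to a few physical parameters or operating modes, which a controller can treat separately. One would therefore like to find the nominal *family*, of a prescribed form, that leaves the smallest unstructured remainder. The family and the position of each plant in it are both unknown, so convexity is lost. The number of unknowns grows with the number $n$ of plants and with the length $m$ of the impulse responses.

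Related fitting problems have been studied in computational geometry. In Euclidean space, $(1+\varepsilon)$-approximations of the best $k$ centers [3] and of the best flat [14] can be found in linear time for fixed $k$ and $\varepsilon$; see [1] for a general clustering framework. The usual tools behind such results fail in ℓ₁. A subset whose centers are nearly optimal for the whole set may need exponentially many points in the dimension [6], and there is no dimension-free Helly theorem for convex sets [15].

For the *sum* of the ℓ₁ errors, rank-$k$ approximation has a scheme with running time $n^{\mathrm{poly}(k/\varepsilon)}$ for polynomially bounded integer data [4]; see [2] for even-order norms. A faster scheme raises the rank to $3k$ [17]. When the columns must lie in a given subspace, [17] obtains a constant factor together with an additive error. For the *largest* ℓ₁ error, which is the criterion that robust control requires, the closest result concerns binary matrices over GF(2) [10]. It takes time $m^{O(1)}n^{O(2^{4k}/\varepsilon^4)}$, and there the exponent must depend on $\varepsilon$ unless FPT = W[1]. No approximation scheme appears to have been published for the real worst-case problem, even with one affine parameter.

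This paper gives one for every semialgebraic structure and every linear class of finite impulse responses. For rational data and descriptions of bounded complexity, the running time is $2^{\mathrm{poly}(k/\varepsilon)}n^{O(k^2)}$ times a fixed polynomial in the input length (Theorem 1). For linear, affine and multi-model structures the factor $n^{O(k^2)}$ disappears, and over the FIR class $2^{\mathrm{poly}(k/\varepsilon)}nm$ arithmetic operations suffice (Theorem 2). Theorems 3 and 4 give complementary lower bounds under standard complexity assumptions. The constants are large, so the results concern computational complexity, and no claim of practical speed is made.

The main step is a search whose depth depends on neither $n$ nor $m$. Like the second algorithm of [7], it repeatedly selects a farthest plant, and like [3] it branches on how an optimal solution fits that plant. Its convergence rests on splitting the unknown solution in two. One part is dominated by the data already examined and can be learned in a weighted Euclidean norm. The other part affects the error only through a seminorm on $\mathbb R^k$, which can be guessed.

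Section 2 states the problem. Section 3 develops the general algorithm. The linear-time cases and the lower bounds are in Section 4. Section 5 works out an example, and Section 6 concludes.

## 2 Problem formulation

Let $H_1,\dots,H_n$ be SISO discrete-time LTI systems with summable impulse responses. Let $\mathcal M$ be a linear space of impulse responses supported on the first $m-1$ samples, such as the FIR class or a truncated Laguerre class with a given pole. For a set $\Theta\subseteq\mathbb R^k$, consider the model set

$$\mathcal G=\Big\{\sum_{i=1}^k\theta_iG_i+\Delta:\ \theta\in\Theta,\ \|\Delta\|_1\le\gamma\Big\},\qquad G_1,\dots,G_k\in\mathcal M .$$

The aim is to choose the $G_i$ so that $\mathcal G$ contains all the plants, with $\gamma$ as small as possible.

As in [7], let $x_j\in\mathbb R^m$ consist of the first $m-1$ samples of $H_j$, followed by the ℓ₁ norm of its tail. Then $\mathcal M$ becomes a subspace $\mathcal C\subseteq\mathbb R^m$, and the distances from plants to nominal systems are unchanged. From now on $\mathcal C$ is an arbitrary subspace, and $\mathcal C^k$ denotes the $m\times k$ matrices with columns in $\mathcal C$. The FIR class gives a *coordinate subspace*, that is, one spanned by some of the unit vectors $e_i$.

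It is convenient to let each plant have its own nonempty set $\Theta_j\subseteq\mathbb R^k$. A matrix $U\in\mathcal C^k$ is a *model with bound* $\gamma$ if for every $j$ there is $\theta_j\in\Theta_j$ with $\|x_j-U\theta_j\|_1\le\gamma$. The problem is to approximate

$$\gamma^*=\inf_{U\in\mathcal C^k}\ \max_{j}\ \inf_{\theta\in\Theta_j}\|x_j-U\theta\|_1 .\tag{1}$$

The case $k=1$, $\Theta_j=\{1\}$ is the problem of [7]. Other instances are the following.

* *Linear structure:* $\Theta_j=\mathbb R^k$. For $\mathcal C=\mathbb R^m$, $\gamma^*$ is the Kolmogorov $k$-width of the plants. Equivalently, it is the distance from $[x_1\cdots x_n]$ to the matrices of rank at most $k$, in the induced ℓ₁ norm.
* *Affine structure:* $\Theta_j=\{1\}\times[-1,1]^{k-1}$.
* *Multi-model structure:* $\Theta_j=\{e_1,\dots,e_k\}$.
* *Polynomial scheduling:* $\Theta_j=\{(1,t,\dots,t^{k-1}):t\in I_j\}$, where the interval $I_j$ records what is known about the $j$-th operating point.
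* *Piecewise affine structure:* $\Theta_j$ is a union of faces of the unit simplex.

The size of the nominal family can be penalized as well. A fictitious plant $x_j=0$ with $\Theta_j=\{\lambda(e_a-e_b)\}$ imposes $\lambda\|G_a-G_b\|_1\le\gamma$, for any weight $\lambda>0$. In this way (1) also covers polytopic models with a penalty on their diameter.

The vectors $x_j$ and a basis of $\mathcal C$ are assumed rational. Each $\Theta_j$ is given by a Boolean combination of at most $s$ polynomial equations and inequalities, with rational coefficients and degree at most $d$, where $s,d\ge2$. The total bit length of the input is denoted by $\Lambda$.

A prime denotes transposition. The operations $|\cdot|$ and $\operatorname{sign}$ act entrywise, with $\operatorname{sign}0=0$. For a matrix $D$, put $\|D\|_\Sigma=\sum_{i,l}|D_{il}|$, so that $\|Da\|_1\le\|D\|_\Sigma\|a\|_\infty$. Finally, $f(k,\varepsilon)$ stands for any bound of the form

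$$f(k,\varepsilon)=2^{\mathrm{poly}(k)\,\varepsilon^{-4}\log(2/\varepsilon)},\qquad 0<\varepsilon\le1 .$$

## 3 Computation of a structured ℓ₁ model

We first solve a bounded problem in which each plant has finitely many possible parameter values. Problem (1) will then be reduced to it.

**Definition 1** *A* choice problem of size $L$ *consists of a set $\mathcal A\subset[-1,1]^k$ of at most $L$ points and nonempty sets $\mathcal Z_1,\dots,\mathcal Z_n$. Each $\mathcal Z_j$ contains at most $L$ pairs $(z,a)\in\mathbb R^m\times\mathcal A$, all with $\|z\|_1\le1$. The cost of $D\in\mathcal C^k$ is*

$$J(D)=\max_j\ \min_{(z,a)\in\mathcal Z_j}\|z-Da\|_1 .\tag{2}$$

Let $D^*$ be a matrix with rows $d_i$, and let $\mu\in\mathbb R^m$ be nonnegative. Define $A^*$ as the matrix with rows $\min\{1,\mu_i/\|d_i\|_1\}\,d_i$, zero rows being left unchanged. Put

$$S^*=D^*-A^*,\qquad u(\mu)=\|S^*\|_\Sigma=\sum_i(\|d_i\|_1-\mu_i)_+ .\tag{3}$$

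This splitting is in the spirit of the Kadec–Pełczyński decomposition in $L_1$. The next lemma shows that the two parts contribute almost additively to the error, unless adding $|z|$ to $\mu$ reduces $u$ appreciably.

**Lemma 1** *For all $z\in\mathbb R^m$ and $a\in[-1,1]^k$,*

$$\|z-A^*a\|_1+\|S^*a\|_1\le\|z-D^*a\|_1+2\big(u(\mu)-u(\mu+|z|)\big).$$

**Proof.** Fix $i$, and put $\alpha=(A^*a)_i$, $\sigma=(S^*a)_i$. Both are nonnegative multiples of $(D^*a)_i$. After changing the signs of $z_i,\alpha,\sigma$ together, we may assume $\alpha,\sigma\ge0$. Then

$$|z_i-\alpha|+\sigma-|z_i-\alpha-\sigma|=2\min\{(z_i-\alpha)_+,\sigma\}\le2\min\{|z_i|,(\|d_i\|_1-\mu_i)_+\}.$$

The minima on the right sum over $i$ to $u(\mu)-u(\mu+|z|)$. □

The part $S^*$ cannot simply be discarded, since $A^*$ need not belong to $\mathcal C^k$. Its effect can, however, be guessed from a short list, by Maurey's sampling argument [19]. Let $\tau$ be the reciprocal of a positive integer, and let $\nu=\tau^{-2}\lceil\log_2(2L)\rceil$. Denote by $\Psi$ the set of functions

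$$\psi(a)=2\tau+\frac1\nu\sum_{t=1}^\nu|\xi_t'a|,\qquad \xi_t\in[-1,1]^k\cap\tfrac{\tau}{k}\mathbb Z^k .$$

It has at most $(2k/\tau+1)^{k\nu}$ elements.

**Lemma 2** *If $\|S\|_\Sigma\le1$, there is $\psi\in\Psi$ such that $\|Sa\|_1\le\psi(a)\le\|Sa\|_1+4\tau$ for all $a\in\mathcal A$.*

**Proof.** Let $s_i$ be the rows of $S$. Let the random vector $\xi$ equal $s_i/\|s_i\|_1$ with probability $\|s_i\|_1$, and $0$ with the remaining probability. Then $|\xi'a|\in[0,1]$ has mean $\|Sa\|_1$. By Hoeffding's inequality, the average over $\nu$ independent copies is within $\tau$ of this mean for all $a\in\mathcal A$, except with probability at most $2Le^{-2\nu\tau^2}<1$. Rounding the entries of a successful sample to multiples of $\tau/k$ changes each average by at most $\tau$. □

For given $\mu$ and $\psi$, define the polytope

$$\mathcal K=\{(A,S):\ A+S\in\mathcal C^k,\ \ |A_{il}|\le\mu_i\ \forall i,l,\ \ \|S\|_\Sigma\le1,\ \ \|Sa\|_1\le\psi(a)\ \forall a\in\mathcal A\}.\tag{4}$$

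If $\mathcal C$ is a coordinate subspace, use instead

$$\mathcal K=\{(A,0):\ A\in\mathcal C^k,\ |A_{il}|\le\mu_i\ \forall i,l\}.\tag{5}$$

On the matrices whose $i$-th row vanishes whenever $\mu_i=0$, consider the inner product $\langle A,B\rangle_\mu=\sum_{i:\mu_i>0}\sum_lA_{il}B_{il}/\mu_i$ and its norm $\|\cdot\|_\mu$.

The following algorithm takes a choice problem and a rational threshold $r$. The word "guess" means that all alternatives are explored. A branch is abandoned if $\mathcal K$ is empty or a loop runs out.

**Algorithm 1**

1. Set $\mu=0$.
2. For at most $1/\tau$ rounds:
3. &emsp;Guess $\psi\in\Psi$ and set $\hat A=0$.
4. &emsp;For at most $k/\tau^3$ steps:
5. &emsp;&emsp;Find $(A,S)\in\mathcal K$ minimizing $\|A-\hat A\|_\mu$, and set $D=A+S$.
6. &emsp;&emsp;If $J(D)\le r+7\tau$, return $D$.
7. &emsp;&emsp;Take $j$ attaining the maximum in (2), and guess $(z,a)\in\mathcal Z_j$.
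8. &emsp;&emsp;Guess one of two moves: (a) set $\mu=\mu+|z|$ and start the next round; (b) set $\hat A=A+\frac{\tau^2}{k}\operatorname{diag}(\mu)\operatorname{sign}(z-Aa)\,a'$.

**Proposition 1** *Any matrix returned by Algorithm 1 satisfies $D\in\mathcal C^k$, $\|D\|_\Sigma\le k/\tau$ and $J(D)\le r+7\tau$. A matrix is returned whenever some $D^*\in\mathcal C^k$ has $\|D^*\|_\Sigma\le1$ and $J(D^*)\le r$.*

*The running time is $(2L)^{O(k^2/\tau^4)}$ times a polynomial in the bit length of the data. For a coordinate subspace, $(2L)^{O(k^2/\tau^4)}nm$ arithmetic operations suffice.*

**Proof.** In every round $\sum_i\mu_i\le1/\tau-1$. Hence $\|D\|_\Sigma\le k(1/\tau-1)+1\le k/\tau$, and the first assertion follows.

Assume that $D^*$ exists, and consider the following branch. In each round, define $A^*,S^*$ by (3) and let $\psi$ be given by Lemma 2 for $S^*$. In line 7, choose a pair with $\|z-D^*a\|_1\le r$. In line 8, choose move (a) if and only if $u(\mu)-u(\mu+|z|)>\tau$. Since $0\le u\le1$, move (a) is chosen fewer than $1/\tau$ times, so the outer loop does not run out.

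Fix a round. The set $\mathcal K$ contains $(A^*,S^*)$ in case (4), and $(A^*,0)$ in case (5). Line 5 therefore projects $\hat A$ onto a closed convex set containing $A^*$, which gives

$$\|A-A^*\|_\mu\le\|\hat A-A^*\|_\mu .\tag{6}$$

The $i$-th row of $A^*$ has ℓ₁ norm at most $\mu_i$, so $\|A^*\|_\mu^2\le\|A^*\|_\Sigma\le1$. Thus $\|A-A^*\|_\mu^2\le1$ at the first step.

Consider a step at which move (b) is chosen. In both cases (4) and (5) one has $\|Sa\|_1\le\|S^*a\|_1+4\tau$. Since the test in line 6 has failed,

$$\|z-Aa\|_1\ge\|z-Da\|_1-\|Sa\|_1>r+3\tau-\|S^*a\|_1 .$$

On the other hand, Lemma 1 gives

$$\|z-A^*a\|_1\le r+2\tau-\|S^*a\|_1 .$$

Put $g=\operatorname{sign}(z-Aa)$ and $Y=\operatorname{diag}(\mu)ga'$. The rows of $A$ and $A^*$ with $\mu_i=0$ vanish, so

$$\langle Y,A^*-A\rangle_\mu=g'(A^*-A)a\ge\|z-Aa\|_1-\|z-A^*a\|_1>\tau .$$

Moreover $\|Y\|_\mu^2\le k\sum_i\mu_i\le k/\tau$. Expanding the square, the new $\hat A=A+(\tau^2/k)Y$ satisfies

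$$\|\hat A-A^*\|_\mu^2<\|A-A^*\|_\mu^2-\tau^3/k .$$

By (6), move (b) occurs fewer than $k/\tau^3$ times in a round. The inner loop does not run out either, so this branch returns a matrix.

The number of branches is at most $|\Psi|^{1/\tau}(2L)^{k/\tau^4}=(2L)^{O(k^2/\tau^4)}$. One evaluation of $J$ costs $O(Lknm)$ operations. In case (5), line 5 only clips entries and sets rows to zero. In case (4), it is a convex quadratic program with $O(m(k+L))$ variables, solvable exactly in polynomial time [16].

It remains to bound the length of the numbers. Within a round, $A$ is a fixed piecewise affine function of $\hat A$. The coefficients of each piece solve a linear system taken from the optimality conditions, so they have polynomial length. A step therefore adds only polynomially many bits to the common denominator of $A$. The matrix $S$ is not carried over between steps, and $\mu$ is a sum of data vectors. □

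**Remark 1** *The successful branch selects at most $k/\tau^4$ plants, whatever $n$ and $m$ are. This is consistent with the core-set lower bounds of [6], because $D$ is not an arbitrary optimal solution for the selected plants.*

Proposition 1 gives an absolute error, whereas $\gamma^*$ may be arbitrarily small compared with the plants. The next two lemmas show that, after a linear change of parameters, every model with bound $\gamma$ lies within $\mathrm{poly}(k)\gamma$ of one computable matrix $V$. The first adapts the maximal-volume principle of [13] to ℓ₁.

**Lemma 3** *Given $v_1,\dots,v_n\in\mathbb R^m$, one can compute matrices $V,W\in\mathbb R^{m\times k}$ and $F\in[-1,1]^{k\times m}$, and vectors $c_j\in[-2,2]^k$, with the following properties, where $\Gamma=FV$.*

1. *Each column of $V$ is one of the $v_j$ or zero.*
2. *$V=W\Gamma$, and the columns of $W$ have ℓ₁ norm at most $2$.*
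3. *If all the $v_j$ are within $w$ of a subspace of dimension at most $k$, then $\|v_j-Vc_j\|_1\le2(k+1)^2w$ for all $j$.*

*The computation takes $\mathrm{poly}(k)\,nm$ arithmetic operations, on numbers of polynomial length.*

**Proof.** We may assume that the $v_j$ have rank at least $k$. Otherwise, use their rank in place of $k$, with $w=0$, and pad with zeros.

Start with $k$ steps of Gaussian elimination, the $v_j$ being the initial residuals. At step $t$, let $y_t$ be a residual of largest norm $\pi_t$, and let $f_t=\operatorname{sign}y_t$. Replace each residual $y$ by $y-(f_t'y/\pi_t)y_t$. The multipliers have modulus at most $1$, so $\pi_{t+1}\le2\pi_t$. Let $V$ consist of the selected $v_j$, and let $F$ have rows $f_t'$. By triangularity, $|\det\Gamma|=\prod_t\pi_t$.

Each $v_j$ is a combination of $y_1,\dots,y_{k-1}$ with coefficients in $[-1,1]$, plus a vector of norm at most $\pi_k\le2^k\min_t\pi_t$. Take any $k$ of the $v_j$ as the columns of $\tilde V$, and any $\tilde F\in[-1,1]^{k\times m}$. Expanding $\det(\tilde F\tilde V)$ by multilinearity gives $k^k$ terms, and those which repeat some $y_t$ vanish. Hence

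$$|\det(\tilde F\tilde V)|\le k^k\,k!\,2^{k^2}\prod_t\pi_t .\tag{7}$$

Put $c_j=\Gamma^{-1}Fv_j$ and $W=V\Gamma^{-1}$. Perform the following exchanges as long as one applies, updating these quantities each time.

* If the $l$-th entry of some $c_j$ exceeds $2$ in modulus, replace column $l$ of $V$ by $v_j$.
* If column $l$ of $W$ has norm above $2$, replace row $l$ of $F$ by the sign vector of that column.
* Let $j$ maximize $\omega=\|v_j-Vc_j\|_1$. Append $v_j$ to $V$ and the row $\operatorname{sign}(v_j-Vc_j)'$ to $F$, and let $\hat\Gamma$ be the product of the enlarged matrices. If a $k\times k$ minor of $\hat\Gamma$ exceeds $2|\det\Gamma|$ in modulus, take its rows and columns as the new $F$ and $V$.

Each exchange at least doubles $|\det\Gamma|$, in the first two cases by Cramer's rule. By (7) there are $O(k^2)$ exchanges. At the end, $c_j\in[-2,2]^k$ and properties 1 and 2 hold.

Suppose $\omega>0$. Since $|\det\hat\Gamma|=\omega|\det\Gamma|$, the entries of $\hat\Gamma^{-1}$ have modulus at most $2/\omega$. The approximants of the $k+1$ columns in the given subspace are linearly dependent. Hence some $a$ with $\|a\|_1=1$ has $\|\hat\Gamma a\|_\infty\le w$. It follows that $1=\|\hat\Gamma^{-1}\hat\Gamma a\|_1\le2(k+1)^2w/\omega$, which is property 3.

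Finally, the entries of $F$ are always in $\{0,\pm1\}$, so all the quantities involved are ratios of determinants of polynomial length. □

Let $v_j$ be an ℓ₁-nearest point to $x_j$ in $\mathcal C$. It is found by linear programming, or by truncation for a coordinate subspace. Apply Lemma 3 to these points, so that $V\in\mathcal C^k$, and put

$$p_j=x_j-Vc_j,\qquad\rho=\max_j\|p_j\|_1,\qquad\kappa=400k^{10}.$$

**Lemma 4** *Let $U$ be a model with bound $\gamma>0$, attained with parameters $\theta_j$. Then $\rho\le17k^2\gamma$, and $U=(V+D^*)T$ for some $D^*\in\mathcal C^k$ and some invertible $T\in\mathbb R^{k\times k}$ such that*

$$\|D^*\|_\Sigma\le\kappa\gamma,\qquad\|T\theta_j\|_\infty\le\kappa,\qquad\|\Gamma(T\theta_j-c_j)\|_\infty\le\kappa\gamma\quad\text{for all }j.$$

**Proof.** Since $U\theta_j\in\mathcal C$, one has $\|x_j-v_j\|_1\le\gamma$ and $\|v_j-U\theta_j\|_1\le2\gamma$. Lemma 3 gives $\rho\le\gamma+4(k+1)^2\gamma\le17k^2\gamma$.

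Choose $\eta>0$ with $\eta\|Ue_l\|_1\le\gamma$ for all $l$. Among the vectors $\theta_j$ and $\eta e_l$, select $k$ with the largest absolute determinant, and let them be the columns of $Q$. By Cramer's rule, $\theta_j=Q\beta_j$ with $\|\beta_j\|_\infty\le1$. Put $B=UQ$, and define two $k\times k$ matrices:

* column $l$ of $M_1$ is $\beta_j$ if column $l$ of $V$ is $v_j$, and is zero otherwise;
* column $l$ of $M_2$ is $c_j$ if column $l$ of $Q$ is $\theta_j$, and is zero otherwise.

The columns of $BM_1-V$ have norm at most $2\gamma$. Those of $B-VM_2$ have norm at most $\gamma+\rho\le18k^2\gamma$. Let $E=I-M_1M_2$. Then the columns of

$$BE=(B-VM_2)+(V-BM_1)M_2$$

have norm at most $22k^2\gamma$. In the spectral norm, $\|M_1\|\le k$, $\|M_2\|\le2k$ and $\|E\|\le3k^2$.

The matrix $M_1$ may be singular, and we correct it using $E$. Write $M_1=PO$, with $P$ positive semidefinite and $O$ orthogonal, and put

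$$R=M_1+EE'O=(P+EE')O .$$

A Euclidean unit vector $y$ satisfies $y=M_2'M_1'y+E'y$ and $\|M_1'y\|_2^2=y'P^2y\le k\,y'Py$. By the Cauchy–Schwarz inequality,

$$1\le\big(2k^{3/2}\sqrt{y'Py}+\|E'y\|_2\big)^2\le(4k^3+1)\,y'(P+EE')y .$$

So $R$ is invertible, with $\|R^{-1}\|\le5k^3$.

Set $T=(QR)^{-1}$ and $D^*=BR-V\in\mathcal C^k$. Then $U=(V+D^*)T$. The columns of $D^*=(BM_1-V)+(BE)(E'O)$ have norm at most $2\gamma+22k^2\gamma\cdot3k^3$, so $\|D^*\|_\Sigma\le68k^6\gamma$. Also $\|T\theta_j\|_\infty=\|R^{-1}\beta_j\|_\infty\le5k^4$. Finally,

$$\|\Gamma(T\theta_j-c_j)\|_\infty\le\|V(T\theta_j-c_j)\|_1\le\|D^*T\theta_j\|_1+\gamma+\rho\le358k^{10}\gamma .\qquad\square$$

We can now test a given rational $\gamma>0$. Divide $x_j$, $V$, $\Gamma$, $p_j$ and $\rho$ by $\gamma$, so that $\gamma=1$; the output is scaled back at the end. Assume that $1/\varepsilon$ is an integer, and put

$$\tau=\frac{\varepsilon}{14\kappa^2},\qquad\delta=\frac{\varepsilon\tau}{12k\kappa},\qquad\mathcal N=\delta\mathbb Z^k\cap[-\kappa,\kappa]^k,\qquad L=|\mathcal N|^2 .$$

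For any $T\in\mathbb R^{k\times k}$, let $\mathcal L_j(T)$ be the list of pairs $(a,b)\in\mathcal N^2$ for which some $\theta\in\Theta_j$ satisfies

$$\|T\theta-a\|_\infty\le\delta,\qquad\|\Gamma(T\theta-c_j)-b\|_\infty\le\delta .\tag{8}$$

For every $D$ one has $x_j-(V+D)T\theta=p_j-W\Gamma(T\theta-c_j)-DT\theta$. Hence (8) implies

$$\Big|\,\|x_j-(V+D)T\theta\|_1-\|p_j-Wb-Da\|_1\Big|\le\delta\,(2k+\|D\|_\Sigma).\tag{9}$$

The lists do not depend on $D$. The structure is thereby confined to the $k^2$ entries of $T$, while the $mk$ entries of $D$ are left to Algorithm 1.

**Algorithm 2**

1. If $\rho>17k^2$, reject.
2. Compute one matrix $T$ for each family $(\mathcal L_1(T),\dots,\mathcal L_n(T))$ that can occur.
3. For each such $T$ whose lists are all nonempty:
4. &emsp;Set $\mathcal A=\mathcal N/\kappa$ and $\mathcal Z_j=\{((p_j-Wb)/\kappa^2,\ a/\kappa):(a,b)\in\mathcal L_j(T)\}$.
5. &emsp;Run Algorithm 1 with $r=(1+\delta(2k+\kappa))/\kappa^2$.
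6. &emsp;If it returns $D$, return $U=(V+\kappa D)T$.
7. Reject.

**Proposition 2** *Any matrix returned by Algorithm 2 is a model with bound $(1+\varepsilon)\gamma$. If a model with bound $\gamma$ exists, the algorithm does not reject.*

**Proof.** Line 4 defines a choice problem of size $L$, because $\|p_j-Wb\|_1\le17k^2+2k\kappa\le\kappa^2$. If $D$ is returned, then $\|\kappa D\|_\Sigma\le k\kappa/\tau$. By (9), $U\in\mathcal C^k$ is a model with bound

$$\kappa^2(r+7\tau)+\delta\Big(2k+\frac{k\kappa}{\tau}\Big)\le1+7\tau\kappa^2+\frac{6k\kappa\delta}{\tau}=1+\varepsilon .$$

Conversely, let a model with bound $1$ exist, and take $T$ and $D^*$ from Lemma 4. Line 1 does not reject. Rounding $T\theta_j$ and $\Gamma(T\theta_j-c_j)$ to the grid gives a pair in $\mathcal L_j(T)$. By (9), the choice problem built from these lists has $J(D^*/\kappa)\le r$, and $\|D^*/\kappa\|_\Sigma\le1$. Line 2 supplies a matrix with the same lists, hence the same choice problem, and Proposition 1 applies. □

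Two results of real algebraic geometry are needed [5, Chapters 13 and 14]. Both concern $s$ rational polynomials of degree at most $d$, and their time bounds are to be multiplied by a polynomial in the input length.

* (E) A block of $q$ existentially quantified variables can be eliminated from a formula with $q'\ge1$ free variables in time $(sd)^{O(qq')}$. The resulting polynomials have degree $d^{O(q)}$.
* (S) For polynomials in $q$ variables, all realizable sign patterns can be listed, each with a real algebraic point realizing it, in time $(sd)^{O(q)}$.

**Theorem 1** *Let the data of (1) be rational and semialgebraic, as specified in Section 2, and let $0<\varepsilon\le1$. A deterministic algorithm decides whether $\gamma^*=0$. If $\gamma^*>0$, it returns a number $\gamma\le(1+\varepsilon)\gamma^*$ and a model with bound $\gamma$, whose entries are real algebraic numbers. Its running time is*

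$$f(k,\varepsilon)\,(sd)^{\mathrm{poly}(k)}\,n^{O(k^2)}\,\Lambda^{O(1)} .$$

**Proof.** We first locate $\gamma^*$ roughly. Let $\hat\gamma$ be the infimum of the $\gamma>0$ for which

$$\rho\le17k^2\gamma\quad\text{and}\quad\exists T\ \ \forall j\ \ \exists\theta\in\Theta_j:\ \|\Gamma(T\theta-c_j)\|_\infty\le\kappa\gamma .\tag{10}$$

By Lemma 4, every $\gamma>\gamma^*$ satisfies (10). If (10) holds, then $VT$ is a model with bound $\rho+2k\kappa\gamma\le3k\kappa\gamma$. Hence

$$\hat\gamma\le\gamma^*\le3k\kappa\hat\gamma .$$

Use (E) to eliminate $\theta$ separately for each $j$, and then to eliminate the $k^2$ entries of $T$. This takes time $(n(sd)^{\mathrm{poly}(k)})^{O(k^2)}\Lambda^{O(1)}$ and leaves a formula in $\gamma$ alone. Within a bound of the same form, univariate root isolation decides whether $\hat\gamma=0$, and otherwise gives a rational $\gamma_0\in[\hat\gamma/2,\hat\gamma]$.

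Put $\varepsilon_0=1/\lceil3/\varepsilon\rceil$. Run Algorithm 2 with accuracy $\varepsilon_0$ on the values $(1+\varepsilon_0)^i\gamma_0$, $i=0,1,\dots$, until it returns a model. By Proposition 2, this happens no later than the first value exceeding $\gamma^*$, hence after $O(\varepsilon^{-1}\log\kappa)$ calls. The resulting bound is at most $(1+\varepsilon_0)^2\gamma^*\le(1+\varepsilon)\gamma^*$.

It remains to implement line 2 of Algorithm 2. By (E), each of the $nL$ conditions $(a,b)\in\mathcal L_j(T)$ is decided by the signs of $(sd)^{\mathrm{poly}(k)}$ polynomials in $T$, of degree $d^{O(k)}$. Applying (S) to all these polynomials together gives the required matrices, with their lists, in time $(nL(sd)^{\mathrm{poly}(k)})^{O(k^2)}\Lambda^{O(1)}$. The choice problems have rational data even when $T$ is irrational. Since $\log L=O(k\log(2k/\varepsilon))$ and $1/\tau=\mathrm{poly}(k)/\varepsilon_0$, each call of Algorithm 1 takes time $f(k,\varepsilon)\Lambda^{O(1)}$. □

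## 4 Computational issues

For three basic structures, the search over $T$ can be avoided.

**Theorem 2** *For rational data with the linear, affine or multi-model structure, a model with bound at most $(1+\varepsilon)\gamma^*$ can be computed deterministically in time $f(k,\varepsilon)\Lambda^{O(1)}$. If $\mathcal C$ is a coordinate subspace, $f(k,\varepsilon)\,nm$ arithmetic operations and comparisons suffice.*

**Proof.** *Linear structure.* The matrix $V$ is a model with bound $\rho$, so Lemma 4 gives $\gamma^*\le\rho\le17k^2\gamma^*$. If $\rho=0$, return $V$. Otherwise, start the search of Theorem 1 from $\gamma_0=\rho/(17k^2)$.

Every invertible $T$ has the same lists as $I$, so line 2 of Algorithm 2 needs only $T=I$. Condition (8) then describes a bounded polyhedron with $4k$ inequalities in $\mathbb R^k$. Enumerating its possible vertices decides feasibility, and finds $\theta$, in $2^{O(k)}$ operations. The bounds follow from Lemma 3 and Proposition 1.

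*Affine structure.* Put $h=\max_j\|x_j\|_1$. We may assume $h>0$, and $U=0$ shows that $\gamma^*\le h$. Consider the linear problem for the points $(x_j,3h)$ and the subspace $\mathcal C\times\mathbb R$. Appending the row $3h\,e_1'$ turns an affine model into a linear one with the same bound. The previous case therefore yields points $(y_j,3h+t_j)$, in a subspace of dimension at most $k$, with

$$\|x_j-y_j\|_1+|t_j|\le\gamma\le(1+\varepsilon)\gamma^*\le2h .$$

It follows that $3h+t_j>0$ and $\|y_j\|_1\le3h-|t_j|\le3h+t_j$. Thus $\tilde y_j=3hy_j/(3h+t_j)$ is within $|t_j|$ of $y_j$, and within $\gamma$ of $x_j$.

The points $(\tilde y_j,3h)$ belong to the same subspace, so the $\tilde y_j$ lie in a flat of dimension at most $k-1$ in $\mathcal C$. Take a point of this flat and spanning directions, scaled so that all coefficients lie in $[-1,1]$. These form the required model.

*Multi-model structure.* Select $k$ of the points $v_j$ by farthest-point traversal [12], and let $\bar\rho$ be the bound of the model that they form. If a model with bound $\gamma$ exists, the $v_j$ fall into $k$ groups of diameter at most $4\gamma$. Two of the first $k+1$ points of the traversal share a group, so every $v_j$ is within $4\gamma$ of a selected point. Hence $\gamma^*\le\bar\rho\le5\gamma^*$. This settles the case $\bar\rho=0$, and otherwise provides the starting value $\gamma_0=\bar\rho/5$.

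To test $\gamma$, note that each used column of a model with bound $\gamma$ is within $6\gamma$ of a selected point. Unused columns may be placed at a selected point. Guess the matrix $V$ of these points, in $k^k$ ways, and set

$$\mathcal Z_j=\Big\{\Big(\frac{x_j-Ve_l}{7k\gamma},\,e_l\Big):\ \|x_j-Ve_l\|_1\le7\gamma\Big\}.$$

Discard the guesses for which some $\mathcal Z_j$ is empty. Apply Proposition 1 with $r=1/(7k)$ and $\tau=\varepsilon_0/(49k)$. Any returned $D$ gives a model $V+7k\gamma D$ with bound $(1+\varepsilon_0)\gamma$, and the correct guess does return one. The search over $\gamma$ is as in Theorem 1. □

Unlike the Chebyshev center problem, problem (1) is hard as soon as one real parameter is present. The Hadamard blocks in the next proof follow Gillis and Vavasis [11], who treated the sum of the errors.

**Theorem 3** *Unless P = NP, $\gamma^*$ cannot be approximated within a factor $1+\varepsilon$ in time polynomial in $\Lambda$ and $1/\varepsilon$. This holds already for the affine structure with $k=2$, $\mathcal C=\mathbb R^m$ and $x_j\in\{\pm1\}^m$.*

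**Proof.** Given $q$ variables and a family of clauses, each a quadruple of variables, it is NP-complete to decide whether some $\sigma\in\{\pm1\}^q$ gives each clause exactly two positive entries. This follows from Schaefer's dichotomy theorem [20].

Build a matrix $B\in\{0,\pm1\}^{t\times q}$ as follows. For each clause and each of its six pairs of positions, occupied by the variables $a$ and $b$, take the row $(e_a-e_b)'$. Then add copies of the rows $e_v'$, so that twice the number of occurrences of $v$, plus the number of copies of $e_v'$, has the same value $\lambda$ for every variable $v$.

A clause contributes $8$ to $\|B\sigma\|_1$ if it is satisfied, and at most $6$ otherwise. If the instance is unsatisfiable, convexity gives

$$\|B\sigma\|_1\le q\lambda-2\qquad\text{for all }\sigma\in[-1,1]^q .\tag{11}$$

If $\sigma$ satisfies all the clauses, every occurrence belongs to exactly two pairs of opposite signs. Hence $B'\operatorname{sign}(B\sigma)=\lambda\sigma$.

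Let $N$ be the least power of two with $N\ge2t^2q^2$. Let $Z$ be the Kronecker product of a Hadamard matrix of order $N/2$ with $\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$. It has zero column sums and spectral norm $\sqrt{2N}$. Form $X$ from $B$ by replacing each entry $\pm1$ by a constant $N\times N$ block of that sign, and each zero by $Z$. The plants are the columns of $X$ and their negatives, so $m=tN$.

Suppose that $\sigma$ satisfies the instance. Let $g\in[-1,1]^m$ be $\operatorname{sign}(B\sigma)$ with each entry repeated $N$ times. A column $x$ belonging to the variable $v$ has $\|x-\sigma_vg\|_1=m-\sigma_vg'x=m-N\lambda$. Hence $\gamma^*\le m-N\lambda$.

Suppose now that the instance is unsatisfiable, and let $[g_0\ g]$ be a model with bound $\gamma$. Subtracting the approximations of $x$ and $-x$ shows that each column $x$ is within $\gamma$ of a multiple of $g$. Therefore, for some vector $h$,

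$$\sum_{i,j}|X_{ij}-g_ih_j|\le qN\gamma .$$

Let $(\xi_y)_{y\in\mathbb R}$ be the random telegraph process with values $\pm1$ and $\mathbb E\,\xi_y\xi_{y'}=e^{-|y-y'|}$. Put $\tilde g_i=\operatorname{sign}(g_i)\,\xi_{\log|g_i|}$ and $\tilde h_j=\operatorname{sign}(h_j)\,\xi_{-\log|h_j|}$, zero entries remaining zero. Then $\mathbb E\,\tilde g_i\tilde h_j=\varphi(g_ih_j)$, where $\varphi(y)=y$ for $|y|\le1$ and $\varphi(y)=1/y$ otherwise.

For $x=\pm1$ and all real $y$ one has $|x-y|\ge1-x\varphi(y)$. Thus $qN\gamma\ge mqN-\mathbb E\,\tilde g'X\tilde h$. By (11), the constant blocks contribute at most $N^2(q\lambda-2)$ to $\tilde g'X\tilde h$. The other blocks contribute at most $tqN\sqrt{2N}\le N^2$. It follows that

$$\gamma^*\ge m-N\lambda+N/q .$$

Since $m-N\lambda\le tN$, an approximation with $\varepsilon=1/(2tq)$ separates the two cases. □

The exponent in Theorem 1 has the right order as well. Under the Exponential Time Hypothesis (ETH), no algorithm decides whether a graph on $N$ vertices has a clique of size $c$ in time $\phi(c)N^{o(c)}$, for any computable $\phi$ [8].

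**Theorem 4** *Under ETH, no algorithm approximates $\gamma^*$ in (1) within any finite factor in time $\phi(k)\Lambda^{o(k^2)}$, with $\phi$ computable. This holds for $\mathcal C=\mathbb R^m$, $m=k$, and plant-dependent sets $\Theta_j$ with $s=2k$ and $d=2$.*

**Proof.** Such an algorithm decides whether $\gamma^*=0$. Given a graph on $\{1,\dots,N\}$, we first express that the $k^2$ entries of a matrix $Y\in[1,N]^{k\times k}$ form a clique. All conditions will have the form $P(a'Yb)\le0$, with $P$ a quadratic polynomial.

The conditions $(Y_{il}-v)(v+1-Y_{il})\le0$, for $v=1,\dots,N-1$, force the entries to be integers. Put $\lambda=N+1$. For two distinct positions $(i,l)$ and $(\bar\imath,\bar l)$, let $a=e_i+\lambda e_{\bar\imath}$ and $b=e_l+\lambda^2e_{\bar l}$, omitting a second term when its index equals the first. Then $a'Yb$ is an integer below $\lambda^4$, and the two entries appear at known places among its digits in base $\lambda$. Exclude each value $v$ for which those digits are not adjacent vertices by the condition $1/4-(a'Yb-v)^2\le0$.

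Put $\omega=kN+1$. For each condition take the plant $x_j=b$, with $\Theta_j=\{\theta:P(a'(\theta-\omega b))\le0\}$. Take also the plants $e_l$, with the sets $\omega e_l+[1,N]^k$. The instance has length polynomial in $k$ and $N$. Note that $Y+\omega I$ is invertible for every $Y\in[1,N]^{k\times k}$, by diagonal dominance.

If $Y$ describes a clique, then $(Y+\omega I)^{-1}$ is a model with bound zero.

Conversely, let $U_t$ be models whose bounds tend to zero. The parameters of the plants $e_l$ form matrices $Y_t+\omega I$, and along a subsequence $Y_t\to Y\in[1,N]^{k\times k}$. Since $U_t(Y_t+\omega I)\to I$, one has $U_t\to(Y+\omega I)^{-1}$. The parameter of each plant $x_j$ therefore converges to $(Y+\omega I)x_j$. The sets $\Theta_j$ are closed, so $Y$ satisfies every condition.

Thus $\gamma^*=0$ if and only if there is a clique of size $k^2$. Other clique sizes reduce to the next square by adding vertices adjacent to all the others. □

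## 5 Illustrative example

Let $q\ge3$ and $\alpha\ge1$, and consider the $2q$ plants

$$H_j^\pm(z)=\pm(\alpha+z^{-j}),\qquad j=1,\dots,q,$$

with the class of FIR filters of length $q+1$. Opposite plants are at distance $2(\alpha+1)$, so the best single ball has radius $\alpha+1$. With one affine parameter, the choice $G_1=0$, $G_2=\alpha$ has bound $1$. Theorem 2 therefore returns a bound of at most $1+\varepsilon$, with a number of operations bounded independently of $\alpha$.

Methods that form the $G_i$ as linear combinations of the plants, such as interpolation or principal components, cannot reach this accuracy for large $q$. (A similar obstruction for the sum of the errors is given in [21].) Indeed, let $G_2=\sum_iu_iH_i^+$, and let $j$ minimize $|u_j|$. As in the proof of Theorem 3, a model with bound $\gamma$ has $H_j^+$ within $\gamma$ of a multiple $\sum_iv_iH_i^+$ of $G_2$. With $\sigma=\sum_iv_i$,

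$$\gamma\ge\alpha|1-\sigma|+|1-v_j|+\sum_{i\ne j}|v_i|\ge|1-\sigma|+1+\Big(1-\frac2q\Big)|\sigma|\ge2-\frac2q .$$

Algorithm 1 is not subject to this bound, because its entrywise operations $|z|$ and $\operatorname{sign}(z-Aa)$ lead outside the span of the data.

## 6 Conclusions

The optimal ℓ₁ uncertainty bound for a finite set of SISO plants can be approximated to any fixed relative accuracy in polynomial time. This holds for every semialgebraic structure of fixed size and every linear class of finite impulse responses. For affine and multi-model structures over the FIR class, the cost is linear in the data. Under standard complexity assumptions, the general algorithm can be made neither polynomial in $1/\varepsilon$ nor of exponent $o(k^2)$.

Several questions remain. The polynomial in $k$ hidden in $f(k,\varepsilon)$ has high degree, and a practical method would need much sharper estimates or effective pruning. The optimal dependence on $\varepsilon$ is not known. It would also be useful to optimize the poles of the nominal class together with the model, which the present results do not cover.

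## References

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *Proc. FOCS*, 2023.

[2] P. Anderson, A. Bakshi, and S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

[3] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proc. STOC*, pages 250–257, 2002.

[4] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *Proc. SODA*, 2019.

[5] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[6] A. Carmel, C. Guo, S. H.-C. Jiang, and R. Krauthgamer. Coresets for 1-center in ℓ₁ metrics. In *Proc. ITCS*, 2025.

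[7] M. Casini, A. Garulli, and A. Vicino. Efficient computation of ℓ₁ uncertainty model from an impulse response set. *Automatica*, 44(10):2570–2576, 2008.

[8] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72:1346–1367, 2006.

[9] M. A. Dahleh and I. J. Diaz-Bobillo. *Control of Uncertain Systems: A Linear Programming Approach*. Prentice Hall, 1995.

[10] F. V. Fomin, P. A. Golovach, F. Panolan, and K. Simonov. Low-rank binary matrix approximation in column-sum norm. arXiv:1904.06141, 2019.

[11] N. Gillis and S. A. Vavasis. On the complexity of robust PCA and ℓ₁-norm low-rank matrix approximation. *Mathematics of Operations Research*, 43:1072–1084, 2018.

[12] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

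[13] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47–51, 2001.

[14] S. Har-Peled and K. R. Varadarajan. High-dimensional shape fitting in linear time. *Discrete & Computational Geometry*, 32:269–288, 2004.

[15] G. Ivanov. On Banach spaces with the Helly approximation property. arXiv:2603.22743, 2026.

[16] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[17] A. V. Mahankali and D. P. Woodruff. Optimal ℓ₁ column subset selection and a fast PTAS for low rank approximation. In *Proc. SODA*, 2021.

[18] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, 1962. (Source of the distance-decrease argument used for move (b) in Proposition 1.)

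[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[20] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, pages 216–226, 1978.

[21] Z. Song, D. P. Woodruff, and P. Zhong. Low rank approximation with entrywise ℓ₁-norm error. In *Proc. STOC*, 2017.
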